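# Top K Rewards for Users with Correlated Abilities: On the Limits of Pure Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Qin, Yu and Liu showed that rewarding the top $K$ contributors yields a symmetric pure Nash equilibrium (PNE) when users choose only whether to contribute and their private abilities are i.i.d. We study how much of this result survives correlation. For any $N\ge3$ users and any $K<N$ equal prizes that exceed the cost of contributing, we construct two exchangeable priors with no PNE, symmetric or otherwise. The first has a discontinuous density that is uniformly as close to independence as desired. The second has a $C^\infty$ density with zeros. Conversely, every exchangeable density that is strictly positive and $C^1$ admits a PNE. Symmetry cannot be added to this conclusion, even for polynomial densities arbitrarily close to the uniform one.

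## 1 Introduction

Review sites and question-answering services often pay for the best few contributions. Xia et al. (2014) model their users as having private abilities, and ask which reward mechanisms have a PNE. In their mechanism $\mathcal M_5$, each of $N$ users either contributes at her full ability or stays out, and the best $K$ contributors receive equal prizes. With i.i.d. abilities, they find an equilibrium in which everyone uses the same cut-off.

In that equilibrium, every type below the cut-off is exactly indifferent about contributing. Any correlation between abilities can therefore matter, and a shared topic is enough to create some. One might still expect a PNE for every prior. A user is affected only by abler users, so with finitely many types and no ties the game can be solved from the top down.

We show that this expectation fails for a continuum of types. Throughout, $1\le K<N$ and each prize exceeds the cost. Our results are the following.

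1. For *exchangeable, strictly positive, $C^1$ densities*, a PNE always exists (Theorem 3). Suppose in addition that the density is $C^1$-close to uniform and that higher ability is bad news about one's rivals. Then there are exactly $N$ PNE, and in each of them a single user contributes whatever her type (Theorem 4).
2. For *every $N\ge3$*, neither positivity nor smoothness can be dropped. There is an exchangeable $C^\infty$ density with no PNE (Theorem 6). For every $\delta>0$, there is also an exchangeable density with uniform marginals, with values in $[1-\delta,1+\delta]$, and with no PNE (Theorem 7). Three users are necessary.

Both constructions use infinitely many groups of types, each reacting to the group above it. We force each group to alternate between its two actions faster than at any finite rate, which no measurable pure strategy can do.

## 2 Related work

Ghosh and Kleinberg (2016) design contests for users who decide only whether to enter, with independent types. The closest work on correlation is by Landsberger and Tsirelson (2000) and Landsberger (2007). They show that entry costs and correlated signals can rule out *monotone* equilibria. The observation behind Theorem 4, that a good signal is also bad news about one's rivals, comes from that work. Theorems 6 and 7 exclude all measurable pure profiles, including asymmetric and non-monotone ones.

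For general Bayesian games, Radner and Rosenthal (1982) showed that dependent types can destroy pure equilibria. Milgrom and Weber (1985) and He and Sun (2019) obtain existence by restricting the dependence, and Einy and Haimanko (2022) obtain it for potential games. Here the payoffs are fixed by the mechanism and have no exact potential, and only the prior can be chosen. Theorem 3 needs no conditional independence.

Our constructions borrow two ideas. Best responses that oscillate faster as play approaches a mixed equilibrium appear in Khan, Rath and Sun (1999), with a continuum of actions. Replacing a cycle by an infinite regress is the device of Yablo (1993).

## 3 Model

User $i\in[N]$ privately observes her type $q_i\in[0,1]$. She may *enter*, contributing quality $q_i$ at cost $c>0$, or stay out and get zero. Each of the best $K$ entrants receives $R/K$. We assume $1\le K<N$ and $\theta:=Kc/R<1$.

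We call $t_i=1-q_i$ the *position* of user $i$, so earlier positions beat later ones. Positions have a joint density $f$ on $[0,1]^N$. It is *exchangeable* if it is invariant under permutations of its arguments. A pure strategy is a measurable $s_i:[0,1]\to\{0,1\}$, where $1$ means entering. We identify strategies that agree almost everywhere (a.e.), and write $M_i(t)=\int_0^t s_i$.

Given independent events with probabilities $\mathbf p$, let $W(\mathbf p)$ be the probability that fewer than $K$ occur, and $P(\mathbf p)$ the probability that exactly $K-1$ occur. Both functions are multilinear, and $\partial W/\partial p_j=-P(\mathbf p_{-j})$. The *gain* of user $i$ at position $t$ is

$$G_i(t)=\int f(t,\mathbf t_{-i})\Big[W\big((s_j(t_j)\mathbf 1_{t_j<t})_{j\ne i}\big)-\theta\Big]d\mathbf t_{-i}.\tag{1}$$

This is her expected utility from entering, multiplied by $K/R$ and by her marginal density. A profile is a PNE if and only if, a.e., every user enters where her gain is positive and stays out where it is negative. Scaling $f$ does not affect this condition.

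Applying one strictly increasing map to all types leaves the game unchanged. Results for uniform marginals therefore transfer to every continuous marginal distribution.

For $f\equiv1$ we have $G_i(t)=W(\mathbf M_{-i}(t))-\theta$. Define $t^*\in(0,1)$ and $a\in(0,1]$ by

$$W(t^*,\dots,t^*)=\theta,\qquad a=P(t^*,\dots,t^*),$$

with $N-1$ and $N-2$ arguments respectively. The equilibrium of Xia et al. is $s_i=\mathbf 1_{t<t^*}$. Constants in $O(\cdot)$ depend only on $N,K,\theta$.

The next two lemmas are proved in the appendix.

**Lemma 1.** *Let $f$ be exchangeable, and put*
$$\kappa_{ij}(t,y)=\int f(t,y,\mathbf t_{-ij})\,P\big((s_l(t_l)\mathbf 1_{t_l<t})_{l\ne i,j}\big)\,d\mathbf t_{-ij}.$$
*Then $\kappa_{ij}(t,y)\ge(\inf f)P(\mathbf M_{-ij}(t))$, and*
$$G_i(t)-G_j(t)=\int_0^t\kappa_{ij}(t,y)\,(s_i(y)-s_j(y))\,dy.\tag{2}$$
*If $f$ is $C^1$, then $G_i$ is Lipschitz and, a.e.,*
$$G_i'(t)=b_i(t)-\sum_{j\ne i}\kappa_{ij}(t,t)s_j(t),\tag{3}$$
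*where $b_i$ is given by (1) with $\partial f/\partial t_i$ in place of $f$. In this case $G_i$, $b_i$ and $\kappa_{ij}$ have moduli of continuity independent of the profile.*

**Lemma 2 (election).** *Fix a PNE and a nonempty set $C$ of users whose gains are Lipschitz on $[u,v]$ and vanish at $u$. Suppose that, for a.e. $t\in[u,v]$ and each $i\in C$, we have $G_i'(t)>0$ if no other member of $C$ enters at $t$, and $G_i'(t)<0$ otherwise. Then one member of $C$ enters throughout $[u,v]$, and the other members stay out.*

## 4 Positive Smooth Priors

### 4.1 Existence

**Theorem 3.** *If $f$ is exchangeable, $C^1$ and strictly positive on $[0,1]^N$, then $\mathcal M_5$ has a PNE with $s_1\ge s_2\ge\dots\ge s_N$.*

**Proof.** The gain $G_i(t)$ depends only on play before $t$. Call a pure profile on $[0,t_0)$ a *partial equilibrium* if it is ordered as in the theorem and satisfies the equilibrium condition there.

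Since $G_i(t)\ge(1-\theta)\min f-Nt\max f$, everyone entering on a short initial interval is a partial equilibrium. By Zorn's lemma it has a maximal extension. (Unions of chains are measurable, because every chain has a countable cofinal subchain.) Suppose this extension ends at $t_0<1$. We extend it further.

Each $M_l(t_0)$ lies in $(0,1)$, so $\kappa_{ij}(t_0,y)>0$. By (2), $G_1(t_0)\ge\dots\ge G_N(t_0)$, and users with equal gains at $t_0$ have played identically so far. Let $C$ be the set of users with gain zero at $t_0$. Its members are consecutive. The other gains keep their signs on a short interval, whatever is played, and we let those users act accordingly.

If $C$ is empty, we are done. If $C=\{r\}$, the other strategies determine $G_r$, and we set $s_r=\mathbf 1_{G_r>0}$.

Now let $|C|\ge2$. By exchangeability, the numbers
$$\kappa=\kappa_{ij}(t_0,t_0),\qquad d=b_i(t_0)-\sum_{l<\min C}\kappa_{il}(t_0,t_0)$$
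do not depend on the distinct users $i,j\in C$. Let $m$ be an element of $\{0,\dots,|C|-1\}$ nearest to $d/\kappa$, and put $r=\min C+m$. After $t_0$, let users $j<r$ enter and users $j>r$ stay out. Again set $s_r=\mathbf 1_{G_r>0}$.

On a short enough interval, Lemma 1 gives $|G_r'-(d-m\kappa)|\le\kappa/6$ and $\kappa_{rj}(t,y)\ge2\kappa/3$ for $j\in C\setminus\{r\}$. We check these users.

- If $j>r$, then $m<|C|-1$, so $d-m\kappa\le\kappa/2$ and $G_r'\le2\kappa/3$. Hence $\max(G_r(t),0)\le\frac{2\kappa}3\int_{t_0}^ts_r$. By (2), $G_j(t)=G_r(t)-\int_{t_0}^t\kappa_{rj}(t,y)s_r(y)\,dy\le0$.
- If $j<r$, then $m>0$, so $G_r'\ge-2\kappa/3$. Hence $\min(G_r(t),0)\ge-\frac{2\kappa}3\int_{t_0}^t(1-s_r)$. By (2), $G_j(t)\ge0$.

Everyone is best responding, which contradicts maximality. ∎

### 4.2 Loss of Symmetry

Let $H(t,x)$ be the probability, given $t_i=t$, that fewer than $K$ rivals have positions before $x$. We say that *ability is bad news* if $\partial H/\partial t>0$ for all $t,x\in(0,1)$. An example, for small $\epsilon>0$, is
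$$f=1+\epsilon\sum_{i<j}(2t_i-1)(2t_j-1),$$
for which $\partial H/\partial t=2\epsilon(N-1)x(1-x)P(x,\dots,x)$.

**Theorem 4.** *Let $f$ be an exchangeable $C^1$ density for which ability is bad news, with $|f-1|\le\delta$ and $|\partial f/\partial t_1|\le\delta$. If $\delta$ is small enough in terms of $N,K,\theta$, there are exactly $N$ PNE. In each, one user always enters, and the others enter exactly before a common position $\hat t=t^*+O(\delta)$.*

**Proof.** Let $f_1$ be the marginal density. Since $H(t,t)=W(t,\dots,t)+O(\delta)$, the first solution $\hat t$ of $H(t,t)=\theta$ is $t^*+O(\delta)$. For $t<\hat t$ we have $G_i(t)\ge f_1(t)(H(t,t)-\theta)>0$. Thus in any PNE everyone enters before $\hat t$, and all gains vanish at $\hat t$.

Put $\Gamma(t)=f_1(t)(H(t,\hat t)-\theta)$. Then $|\Gamma'|\le\delta$, $\Gamma'(\hat t)>0$, and $\Gamma>0$ on $(\hat t,1]$. Moreover,
$$0<b_i(\hat t)=\Gamma'(\hat t)\le\delta<a/2\le\kappa_{ij}(\hat t,\hat t).$$
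By (3) and Lemma 2, a single user, say user 1, enters on a short interval after $\hat t$. If this pattern holds on $(\hat t,t)$, then $G_1(t)=\Gamma(t)>0$, while (2) gives $G_j(t)\le(\delta-a/2)(t-\hat t)<0$ for $j\ne1$. By continuity the pattern persists up to $t=1$. The same inequalities show that it is a PNE. ∎

However weak the correlation, one user thus departs from the equilibrium of Xia et al. with probability $1-t^*+O(\delta)$.

## 5 Priors with No Pure Equilibrium

With two users, every density admits a PNE, by a standard lattice argument (Vives 1990). The best response $\mathbf 1_{G_i>0}$ is decreasing in the rival's strategy. The composition of the two best responses is therefore increasing on the complete lattice of measurable sets modulo null sets, and Tarski's theorem gives a fixed point.

From now on $N\ge3$. The next lemma, proved in the appendix, lets us design the gains directly.

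**Lemma 5.** *Let $T,I,B$ be disjoint closed intervals of positive length in $(0,1)$, in this order. Let $\beta$ and $k$ be bounded measurable functions supported in $I$ and $I^2$, with $k$ symmetric. There is a symmetric function $f_0$, supported in $(T\cup I\cup B)^N$, with the following property. If everyone enters on $T$, then (1) evaluated with $f_0$ at $t\in I$ equals*
$$\beta(t)-\sum_{j\ne i}\int_0^tk(t,y)s_j(y)\,dy.\tag{4}$$
*Either of the following can also be arranged.*

*(a) $\|f_0\|_\infty\le C_0(\|\beta\|_\infty+\|k\|_\infty)$, where $C_0$ depends only on $N,K,\theta,T,B$.*

*(b) If $\beta$ and $k\ge0$ are $C^\infty$ and compactly supported in the interiors of $I$ and $I^2$, then $f_0$ is nonnegative and $C^\infty$, and under $f_0$ all gains are positive in the interior of $T$.*

### 5.1 A Smooth Density

**Theorem 6.** *For every $N\ge3$, $1\le K<N$ and $R>Kc$, there is an exchangeable $C^\infty$ density under which $\mathcal M_5$ has no PNE.*

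**Proof.** We specify $\beta$ and $k$, and normalize the function given by Lemma 5(b). In any PNE, everyone enters on $T$, so the gains on $I$ are given by (4).

*Step 1: the users acquire distinct roles.* Take an open interval $E$ with closure in the interior of $I$, and give it an increasing affine coordinate $x\in(-1,4)$. Let $\chi\ge0$ be smooth, positive exactly on $(-1,4)$, and equal to $1$ on $[0,3]$. Choose $\beta$ and $k$ so that on $E$
$$G_i=\chi(x)\Big[\frac{x(x+1)}2-\sum_{j\ne i}\int_{-1}^x\chi s_j\Big].$$
Everyone stays out on $(-1,0)$. We claim that, after renaming the users, exactly users $1,\dots,r$ enter on $(r-1,r)$, for $r=1,2,3$. Renaming is harmless because the prior is exchangeable.

Suppose the claim holds before $r-1$. At $r-1$, users $i<r$ have positive gain and the others have gain zero. Just after $r-1$, each user $i\ge r$ has
$$\frac{dG_i}{dx}=x-r+\frac32-\sum_{j\ge r,\ j\ne i}s_j.$$
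Lemma 2 elects one of them on a short interval, and we name her $r$. While this pattern continues, a user who has never entered has gain $\frac12(x-r+1)(x-r)$, and the gain of user $i\le r$ exceeds this expression by $x-i+1$. On $(r-1,r)$ these gains are negative and positive respectively. So the pattern persists, which proves the claim.

Fix a smooth $\zeta\ge0$ that is positive exactly where $0<x<3$, and put $\alpha_i=\int\zeta s_i$. These numbers are the same in every PNE. They satisfy $\alpha_1>\alpha_2>\alpha_3>0$, and $\alpha_i=0$ for $i>3$.

*Step 2: an infinite chain.* After $E$, in a compact part of the interior of $I$, take disjoint open intervals $J_1,J_2,\dots$ with $J_{n+1}$ before $J_n$. The *owner* of $J_n$ is the user $r_n\in\{1,2,3\}$ congruent to $n$ modulo 3. Let $\xi_n:J_n\to(0,1)$ be a bijection whose derivative is positive and extends by zero to a $C^\infty$ function. Let $\sigma_n:(0,1)\to\{\pm1\}$ be $2s_{r_n}-1$ in the coordinate $\xi_n$.

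Put $\varphi(x)=\sum_{l\ge1,\ l\text{ odd}}2^{-l}\cos(\pi lx)$, so that $|\varphi|<1$. We will make the owner's gain on $J_n$ a positive multiple of
$$\Phi_n(\xi)=\begin{cases}1-2\xi-\int_0^1\sigma_{n+1},&n\text{ even},\\[3pt]-\int_0^1\sigma_{n+1}-\int_0^1\big(1-\varphi(3\xi-y)\big)\sigma_{n+2}(y)\,dy,&n\text{ odd}.\end{cases}$$

To do so, obtain $\Phi_{n,i}$ from $\Phi_n$ by replacing each $\sigma_l$ with the following function on $J_l$:
$$2\sum_{j\ne i}s_j-1-2\,\big|\{j<r_l:\ j\ne r_n\}\big|.$$
For $t\in J_n$, prescribe
$$G_i(t)=w_n\,\xi_n'(t)\Big[\Lambda\Big(\sum_{j\ne r_n}\alpha_j-\sum_{j\ne i}\int\zeta s_j\Big)+\Phi_{n,i}(\xi_n(t))\Big].$$
This has the form (4), with smooth terms and a nonnegative kernel supported where $y<t$. Adding the kernel's mirror image makes it symmetric and does not change (4). Choose $w_n>0$ so that the terms added to $\beta$ and $k$ have $C^n$ norm at most $2^{-n}$. The sums over $n$ are then $C^\infty$.

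The functions $\Phi_{n,i}$ are bounded uniformly in $n$ and in the profile. In a PNE, the coefficient of $\Lambda$ is $\alpha_i-\alpha_{r_n}$. For a large fixed $\Lambda$, users $i<r_n$ therefore enter on $J_n$, and users $i>r_n$ stay out. Since $r_n$ differs from $r_{n+1}$ and $r_{n+2}$, it follows that $\Phi_{n,r_n}=\Phi_n$.

*Step 3: the contradiction.* For even $n$, the owner enters exactly when $\xi<\frac12(1-\int\sigma_{n+1})$, so $\int\sigma_n=-\int\sigma_{n+1}$. For odd $n$ we therefore get
$$\Phi_n(\xi)=(\varphi*\sigma_{n+2})(3\xi),\qquad\text{where }(\varphi*\sigma)(x)=\int_0^1\varphi(x-y)\sigma(y)\,dy.$$
The function $\varphi*\sigma_{n+2}$ is real analytic. It is not identically zero, because $|\sigma_{n+2}|=1$ and the functions $e^{\mathrm i\pi ly}$, for odd $l\in\mathbb Z$, form an orthonormal basis of $L^2(0,1)$. So its zeros form a null set.

Extend each $\sigma_n$ to $\mathbb R$ by $\sigma_n(x+1)=-\sigma_n(x)$. Since also $\varphi(x+1)=-\varphi(x)$, for odd $n$ we have
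$$\sigma_n(x)=\operatorname{sgn}\big((\varphi*\sigma_{n+2})(3x)\big)\quad\text{for a.e. }x\in\mathbb R.$$
The integrand defining $\varphi*\sigma$ has period 1 in $y$, so this operation commutes with translations. Hence, if translation by $d$ reverses the sign of $\sigma_{n+2}$, translation by $d/3$ reverses the sign of $\sigma_n$.

Starting from $\sigma_{2m+1}$ and $d=1$, we obtain $\sigma_1(x+3^{-m})=-\sigma_1(x)$ a.e., for every $m$. Translation is continuous in $L^1_{\rm loc}$, so $\sigma_1=0$ a.e. This contradicts $|\sigma_1|=1$. ∎

### 5.2 A Nearly Independent Density

In the last proof, zeros of the density shielded each interval from all but a few earlier ones. Near independence this is impossible, because all earlier entry by rivals affects a user with almost the same weight. We now make that common effect nearly cancel.

**Theorem 7.** *For every $N\ge3$, $1\le K<N$, $R>Kc$ and $\delta>0$, there is an exchangeable measurable density $f$, with uniform marginals and $|f-1|\le\delta$, under which $\mathcal M_5$ has no PNE.*

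**Proof.** Fix intervals $T\subset(0,t^*/2]$ and $B\subset[(1+t^*)/2,1)$. We choose a small $\varepsilon>0$, then a large integer $L\equiv2\pmod3$, then a small $h>0$. Put
$$\eta=L^{-2},\qquad Q=1+3/\eta,\qquad\tau=t^*+h+h^2+h^3,\qquad\rho_1=h^4.$$
We require $h\le\eta\le\min(a,\varepsilon)$. Positive numbers $\rho_{n+1}<\rho_nQ^{-L-1}$ will be fixed in Step 6, in terms of $L$ and $h$ only. For $0<w\le1$, let
$$\Omega(w)=\sqrt{\log\log(3/w)},\qquad\psi_w(t)=\operatorname{sgn}\sin(\Omega(w)t).$$

*The construction.* We divide $I=[t^*,\tau+\rho_1]$ into intervals called *cells*, each with an owner $r\in\{1,2,3\}$. We also define a function $\gamma$ and a reference profile $\bar s$, with integrals $\bar M_j$. Before $t^*$, all $\bar s_j$ equal $1$. On a cell owned by $r$, we set $\bar s_j=1$ for $j<r$ and $\bar s_j=0$ for $j>r$.

The first cells are $E_1,E_2,E_3$, which fill $[t^*,\tau]$ in this order. Cell $E_r$ has length $h^r$ and owner $r$. On it, $\bar s_r=1$ and $\gamma(t)=\frac a2(t-\inf E_r)$.

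A *sensor of slope $\lambda$* is a cell on which $\gamma(t)=\lambda(z-t)$ and $\bar s_r=\mathbf 1_{t<z}$, where $z$ is its midpoint. For $n\ge1$, *block $n$* is $\tau+(\rho_{n+1},\rho_n]$. It consists of the following cells, in order.

- **Tests** $l=1,2,\dots$ fill $\tau+(\rho_{n+1},\rho_nQ^{-L-1})$, with test $l$ taking a fraction $2^{-l}$ of the length. Test $l$ is a sensor of slope $2^l$ owned by user 1.
- **Relays** $l=1,\dots,L$ are the cells $\tau+\rho_n(Q^{l-L-2},Q^{l-L-1}]$. They are sensors owned by $1,2,3,1,2,\dots$ in turn. Their slopes are $\lambda_l=\eta$ for $l<L$, and $\lambda_L=a$.
- **The mixing cell** $A_n=\tau+(\rho_n/Q,\rho_n]$ is owned by user 3. On it, $\gamma=0$ and $\bar s_3=\frac12$.

For $y<t$, let $k(t,y)=0$ except in two cases.

- If $t$ is in test $l$ of block $n$, then $k(t,y)=\varepsilon$ for $y\in A_{n+1}\cap[0,y_l]$. Here $(y_l)$ is a fixed dense sequence in $A_{n+1}$.
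- If $t\in A_n$, and $y$ is in a sensor of block $n$ with midpoint $z$ and owner 1 or 2, then $k(t,y)=-\varepsilon\operatorname{sgn}(y-z)\,\psi_{|y-z|}(t)$.

Extend $k$ symmetrically. On a cell owned by $r$, put
$$\beta(t)=\theta-W(\bar{\mathbf M}_{-r}(t))+\gamma(t)+\sum_{j\ne r}\int_0^tk(t,y)\bar s_j(y)\,dy.$$
Then $\beta=O(h)$ and $|k|\le\varepsilon$. Lemma 5(a) gives $f=1+f_0$ with $f_0=O(\varepsilon)$.

Normalizing $f$ and applying its marginal distribution function to each position makes the marginals uniform. This leaves the game unchanged and the density equal to $1+O(\varepsilon)$. So it suffices to show that $f$ has no PNE.

Suppose $s$ is a PNE. Everyone enters before $t^*$: there $W(\mathbf M_{-i}(t))\ge W(t,\dots,t)>\theta$, and $f_0$ contributes only on $T$, where this margin is bounded away from zero. Hence on a cell owned by $r$,
$$G_i(t)=W(\mathbf M_{-i}(t))-W(\bar{\mathbf M}_{-r}(t))+\gamma(t)-\int_0^tk(t,y)\Big[\sum_{j\ne i}s_j(y)-\sum_{j\ne r}\bar s_j(y)\Big]dy.\tag{5}$$

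*Step 1: only owners can depart from the reference.* Suppose $s=\bar s$ before $E_r$. On $E_r$ the integral in (5) vanishes. A user $i<r$ starts $E_r$ with gain at least $\frac a2h^{r-1}$. Her gain changes by $O(h^r)$, so she enters throughout. A user $i\ge r$ starts with gain zero, and
$$G_i'=\frac a2-a\sum_{j\ge r,\ j\ne i}s_j+O(h).$$
Lemma 2 elects one of these users, and we name her $r$. By induction, $s=\bar s$ before $\tau$.

After $\tau$ we have $|\gamma|\le h^4$, so (5) gives
$$G_i(t)=(a+O(h))\big(M_i(\tau)-M_r(\tau)\big)+O(h^4).$$
The difference $M_i(\tau)-M_r(\tau)$ is at least $h^3$ for $i<r$, and at most $-h^3$ for $i>r$. So every non-owner follows $\bar s$.

*Step 2: the sensors.* Let $\mu_j=M_j-\bar M_j$, and let $\|\cdot\|$ be the $\ell^1$ norm. By Step 1, $\mu_j=0$ on $I$ for $j>3$, and $\|\boldsymbol\mu(t)\|\le t-\tau$ in the blocks. On a cell of a block, with owner $r$, the vector $\boldsymbol\mu_{-r}$ is constant. Put $g=W(\mathbf M_{-r})-W(\bar{\mathbf M}_{-r})$. The mean value theorem gives
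$$|g|\le\|\boldsymbol\mu_{-r}\|,\qquad g=-a\sum_{j\ne r}\mu_j+O(h\|\boldsymbol\mu_{-r}\|),\qquad g'=O(h^4).\tag{6}$$

On a sensor, the integral in (5) is constant, so the owner's gain is continuous and strictly decreasing. She thus enters exactly before some point $z+m$ of the closed cell. We call $m$ the *output* of the sensor. Across the cell, $\mu_r$ moves monotonically by $m$.

A relay starting at $\tau+d$ has length $3d/\eta$. On it $|g|\le d$, while $\gamma$ runs from at least $3d/2$ to at most $-3d/2$. So the owner's gain vanishes at $z+m$, that is,
$$\lambda m=g(z+m).\tag{7}$$

Fix a block $n$. Let $\Sigma$ be the sum of $|m|$ over all its sensors, and $\Sigma'$ the sum over those owned by users 1 and 2.

*Step 3: the relays cancel the common effect.* We show that, for large $L$,
$$\Sigma'\ge\Sigma/3,\qquad\text{and}\qquad|g|\le\varepsilon\Sigma/6\ \text{ on }A_n.\tag{8}$$

Let $m_l$ be the output of relay $l$, and let $\nu_l$ be the value of $\sum_{j\ne r}\mu_j$ on it. Let $\nu_{L+1}$ be the corresponding value on $A_n$, which continues the cycle of owners. Then
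$$\nu_l=\nu_{l-3}+m_{l-2}+m_{l-1}\qquad(4\le l\le L+1).\tag{9}$$
Let $U$ be the supremum of $\|\boldsymbol\mu\|$ over the relays. By (6) and (7),
$$\lambda_lm_l=-a\nu_l+O(hU).\tag{10}$$

In particular, $\nu_1,\nu_2,\nu_3$ are $O(\Sigma+hU)$. They are within $\Sigma$ of the three pairwise sums of $\mu_1,\mu_2,\mu_3$ at the start of relay 1, and those sums determine $\boldsymbol\mu$ there. Hence $U=O(\Sigma+hU)$, and for small $h$,
$$U=O(\Sigma).\tag{11}$$
Now (10) gives $\nu_l=O(\eta\Sigma)$ for $l<L$, and $\nu_L=-m_L+O(\eta\Sigma)$. By (9),
$$m_l+m_{l+1}=O(\eta\Sigma)\qquad(2\le l\le L-3).\tag{12}$$
So $|m_2|,\dots,|m_{L-2}|$ agree to within $O(L\eta\Sigma)=O(\Sigma/L)$. Their sum is at most $\Sigma$, so each is $O(\Sigma/L)$.

The case $l=L$ of (9) gives $m_{L-2}+m_{L-1}+m_L=O(\eta\Sigma)$. The case $l=L+1$ then gives
$$\nu_{L+1}=-m_{L-2}+O(\eta\Sigma)=O(\Sigma/L).$$
By (6) and (11), $g=O(\Sigma/L)$ on $A_n$.

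User 3 owns relays $3,6,\dots,L-2$. Pairing each with its predecessor and using (12), we get $\Sigma-\Sigma'\le\Sigma'+O(\Sigma/L)$. This proves (8).

*Step 4: purity forces $\Sigma>0$.* Suppose $\Sigma=0$. By (11), $\boldsymbol\mu=0$ on the relays. The tests have output zero, so $\boldsymbol\mu=0$ and $g=0$ on them too. The owner's gain vanishes at the midpoint of each test, and (5) gives
$$\int_{A_{n+1}\cap[0,y_l]}\big(s_3-\tfrac12\big)=0\quad\text{for all }l.$$
As $(y_l)$ is dense, $s_3=\frac12$ a.e. on $A_{n+1}$. This is impossible for a pure strategy.

*Step 5: a small $\Sigma$ forces rapid alternation.* For $t\in A_n$, equation (5) reads
$$G_3(t)=g(t)+\varepsilon\sum_J\int_0^{|m_J|}\psi_w(t)\,dw,$$
where $J$ ranges over the sensors counted in $\Sigma'$. Test $l$ has $|m|\le2^{-l}$, so
$$\sum_J\min(|m_J|,\Sigma^4)\le\Sigma^2\sum_J\sqrt{|m_J|}\le(L+3)\Sigma^2.$$
For $0<x<1$, let
$$Z_x=\big\{t\in[0,1]:\ |\sin(\Omega(x)t)|\le\Omega(x^4)-\Omega(x)\big\}.$$
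As $x\to0$, we have $\Omega(x)\to\infty$ and $\Omega(x^4)-\Omega(x)\to0$. Hence the measure $|Z_x|$ tends to zero.

If $t\in A_n\setminus Z_\Sigma$, then $\psi_w(t)=\psi_\Sigma(t)\in\{\pm1\}$ for all $w\in[\Sigma^4,\Sigma]$. By (8),
$$\psi_\Sigma(t)G_3(t)\ge\varepsilon\big(\Sigma/6-2(L+3)\Sigma^2\big).$$
By Step 4, this is positive whenever $\Sigma<1/(12(L+3))$. In that case $s_3-\frac12=\frac12\psi_\Sigma$ on $A_n\setminus Z_\Sigma$. The integral of $s_3-\frac12$ over any subinterval of $A_n$ is then at most $\pi/\Omega(\Sigma)+|Z_\Sigma|$ in absolute value. For larger $\Sigma$, it is at most $1$.

Thus there is a nondecreasing function $\omega$, depending only on $L$ and tending to zero at zero, such that $\mu_3$ stays within $\omega(\Sigma)$ of its initial value on $A_n$.

*Step 6: the contradiction.* Let $D_n=\sup\{\|\boldsymbol\mu(t)\|:t\le\tau+\rho_n\}$, so that $D_n\le\rho_n$.

On the tests of block $n$, only $\mu_1$ changes. So $|g|\le D_{n+1}$ there, and the integral in the owner's gain (5) is at most $2D_{n+1}$ in absolute value. Test $l$ therefore has $|m|\le3\cdot2^{-l}D_{n+1}$.

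By (6) and (7), each relay's absolute output is at most $1/\eta$ times the sum of $D_{n+1}$ and the earlier absolute outputs in the block. Hence $D_{n+1}+\Sigma\le C_1D_{n+1}$, where $C_1=4(1+1/\eta)^L$. With Step 5, this gives
$$D_n\le\Psi(D_{n+1}),\qquad\Psi(x)=C_1x+\omega(C_1x).$$

The function $\Psi$ is nondecreasing, tends to zero at zero, and depends only on $L$. So we may fix each $\rho_{n+1}$ in advance so small that the $n$-th iterate satisfies $\Psi^n(\rho_{n+1})\le1/n$. Then $D_1\le\Psi^n(D_{n+1})\le1/n$ for all $n$, and so $D_1=0$. This means $s_3=\frac12$ a.e. on $A_1$, a contradiction. ∎

## 6 Conclusions and Future work

The existence theorem for $\mathcal M_5$ extends to all exchangeable, strictly positive $C^1$ densities, provided that symmetry of the equilibrium is given up. With three or more users, it extends neither to all exchangeable smooth densities nor to any uniform neighborhood of the independent prior.

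The two non-existence examples are finely tuned and concern exact pure equilibria. Mixed equilibria still exist (Milgrom and Weber 1985), and under the prior of Theorem 7 the original cut-off profile is an approximate equilibrium. We have not settled existence for exchangeable positive densities that are continuous but not $C^1$, or for positive smooth densities that are not exchangeable.

## Appendix: Omitted Proofs

### Proof of Lemma 1

The lower bound on $\kappa_{ij}$ follows from the multilinearity of $P$. Substituting $W(p_j,\mathbf p_{-j})=W(0,\mathbf p_{-j})-p_jP(\mathbf p_{-j})$ into (1) gives
$$G_i(t)=G^0(t)-\int_0^t\kappa_{ij}(t,y)s_j(y)\,dy,$$
where $G^0$ is the gain $i$ would have if $j$ never entered. By exchangeability, swapping $i$ and $j$ changes neither $G^0$ nor $\kappa_{ij}$. Subtracting the two identities gives (2).

Now let $f$ be $C^1$. When $t$ increases by $d$, the arguments of $W$ and $P$ change only if a rival lies in $[t,t+d)$. This set has measure at most $Nd$, which gives the Lipschitz and continuity claims. The set where two rivals lie there has measure $O(d^2)$. Therefore
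$$G_i(t+d)-G_i(t)=d\,b_i(t)-\sum_{j\ne i}\kappa_{ij}(t,t)\int_t^{t+d}s_j+o(d),$$
and Lebesgue's differentiation theorem gives (3). ∎

### Proof of Lemma 2

All users below belong to $C$. Where $G_i$ and $G_j$ are both positive, with $i\ne j$, both users enter and both gains decrease. So $\max(0,\min(G_i,G_j))$ is nonincreasing. It starts at zero, so two gains are never positive together.

Suppose all gains are nonpositive on $[u,w]$, for some $w>u$. A user can then enter only on the zero set of her gain. A Lipschitz function has derivative zero a.e. on its zero set, whereas $G_i'\ne0$ a.e. So nobody enters on $[u,w]$, and all gains increase, a contradiction. Hence positive gains occur arbitrarily close to $u$.

Let $(x,y)\subseteq(u,v)$ be a maximal interval on which some $G_i$ is positive. User $i$ enters there. The other gains are nonpositive and strictly decreasing, hence negative, so the other users stay out. Then $G_i$ increases on $(x,y)$, which forces $y=v$.

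A positive gain therefore stays positive, so only one user ever has one. By the second paragraph, her interval starts at $u$. ∎

### Proof of Lemma 5

Let $\chi_T$ and $\chi_B$ be $C^\infty$ probability densities that are positive exactly on the interiors of $T$ and $B$. For a set $X$ of users, let $Y_{X,n}$ be the average, over all $n$-element sets $S\subseteq[N]\setminus X$, of
$$\prod_{l\in S}\chi_T(t_l)\prod_{l\notin S\cup X}\chi_B(t_l).$$
For functions $u,v$ supported in $I$, define the symmetric function
$$f_0=\sum_{i<j}k(t_i,t_j)\,Y_{\{i,j\},K-1}+\sum_i\Big[u(t_i)\,Y_{\{i\},0}+v(t_i)\,Y_{\{i\},K}\Big].$$

Suppose everyone enters on $T$, and let user $i$ enter at $t\in I$. In the term for the pair $\{i,j\}$, she wins unless $j$ is earlier and enters. She always wins in her $u$-term and never wins in her $v$-term. So (1) equals
$$(1-\theta)\Big[u(t)+(N-1)\int k(t,y)\,dy\Big]-\theta v(t)-\sum_{j\ne i}\int_0^tk(t,y)s_j(y)\,dy.$$
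This is (4) if we set
$$u(t)=\frac{\beta(t)+\theta v(t)}{1-\theta}-(N-1)\int k(t,y)\,dy.$$

For (a), take $v=0$.

For (b), take a nonzero $C^\infty$ function $v\ge0$, supported in $I$ and large enough that $u\ge0$. Then $f_0$ is nonnegative and $C^\infty$. Each term places at most $K$ users in $T$, so an entrant in $T$ always wins. The $v$-terms make her marginal density positive in the interior of $T$, and so her gain is positive there. ∎
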